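# Probabilistic k-Median Coresets by Contracting Pairs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a data record is uncertain, it is natural to store it as a probability distribution over its possible locations. We call such a record a *node*. A collection of nodes can be large for two reasons: there may be many nodes, and each may have many locations. A *coreset* for clustering must shrink both numbers and still preserve the cost of every choice of centers.

Lammersen, Schmidt and Sohler [14] proved that the Euclidean probabilistic $k$-median problem has coresets of polylogarithmic size, and that these can be computed quickly and in a data stream. We give a short proof of their theorem, with better bounds. The construction pairs up nearby objects, keeps one member of each pair at random, and repeats. The only result used without proof is Hoeffding's inequality.

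### 1.1 Related Work

**Clustering Uncertain Data.** The problem is due to Cormode and McGregor [3]. The Euclidean coreset of [14, Theorem 25] is built in five stages. It approximates the 1-median of each node [13], computes a bicriteria solution for these medians [12], partitions the nodes into rings by distance and by width, samples from each part, and compresses each sampled distribution with Chen's coreset [2]. Fichtenberger and Schmidt [6] turned this construction into a practical heuristic. For a finite set of possible centers, [14] instead regards nodes as points of a metric space under the earth mover distance. We borrow this viewpoint, with a metric that is easier to compute.

**Clustering Certain Data.** Ring sampling [2] and the usual implementations of sensitivity sampling [5, 15] start from an approximate clustering and measure the sampling error against it. So does the recent balanced-pair sampling of Prabhu, Schwiegelshohn and Shyam [18], whose pairs serve to preserve the mass and cost of each reference cluster. A self-contained proof along these lines must include the analysis of a clustering algorithm. From this literature we take the separate treatment of far centers and the net for the remaining ones [2, 14], as well as the merge-and-reduce technique [1, 9].

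**Sampling from Pairs.** Repeated halving along a matching is a standard method in discrepancy theory [16]. The argument closest to ours is that of Phillips [17], who approximates kernel sums additively by keeping a random endpoint of each edge of a minimum-cost matching. Our rule for two unequal weights is the pivotal step of Deville and Tillé [4], which Grafström, Lundström and Schelin [8] apply to nearby points. Huang, Huang, Huang and Wu [11] use discrepancy for 1-median coresets, after a ring decomposition.

### 1.2 Our Contribution

The proof rests on two observations.

First, one can directly find linearly many disjoint pairs whose total weighted length is at most eight times the cost of *every* set of $k$ centers (Lemma 5). The reason is that two of any $k+1$ objects share a center, as in Gonzalez's lower bound for $k$-center [7]. This makes the additive error of random halving a relative error, so no clustering is ever computed. We have not seen this route to a clustering coreset elsewhere.

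Second, if nodes are written as step functions on $[0,1)$, then nodes, locations and centers all lie in one metric space. The same procedure can therefore shrink both the distributions and the node set. The proof needs no 1-medians, bicriteria solution, rings, sensitivities, VC theory or earlier coreset theorem.

The table compares the bounds up to constant factors, in the notation of Section 2. In the columns for [14], we have written $\lambda$ for logarithms of at least that order.

| | [14, Theorem 25] | [14, Theorem 27] | Theorems 10 and 12 |
|---|---|---|---|
| nodes | $\varepsilon^{-2}k^2d\lambda^4$ | $\varepsilon^{-2}k^2d\lambda^7$ | $\varepsilon^{-2}kd\lambda$ |
| points per node | $\varepsilon^{-2}d\lambda^3$ | $\varepsilon^{-2}d\lambda^6$ | $\varepsilon^{-2}d\lambda$ |
| total time | $knm\log\frac n\delta\log\log\frac\Gamma\varepsilon$ | | $knm$ |
| update time | | $\varepsilon^{-4}k^3d^2m\lambda^{14}$ | $\varepsilon^{-2}k^2dm\lambda^4$ |
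| space | $\varepsilon^{-4}k^2d^2\lambda^8$ | $\varepsilon^{-4}k^2d^2\lambda^{14}$ | $\varepsilon^{-4}kd^2\lambda^6$ |

The metric result [14, Theorem 7] follows from the same proof (Section 5).

## 2 Preliminaries

Let $\mathrm D$ be the Euclidean distance and let $\mathcal X=\{x_1,\dots,x_m\}\subset\mathbb R^d$. The input is a set $V=\{v_1,\dots,v_n\}$ of nodes with weights $w(v_i)$. Node $v_i$ is located at $x_j$ with probability $p_{ij}$, and $p_i:=\sum_j p_{ij}\le1$. We discard nodes with $w(v_i)p_i=0$ and points at which no node can be located.

Logarithms are binary, and in asymptotic bounds they are read as at least 1. Let $0<\varepsilon,\delta\le1$, let $p_{\min}$ be the least positive $p_{ij}$, and put
$$w_{\min}:=\min\{1,\min_i w(v_i)\},\qquad W:=\sum_i w(v_i)p_i,\qquad \Gamma:=\frac{W}{w_{\min}p_{\min}},\qquad \lambda:=\log\frac{2\Gamma}{\varepsilon\delta}.$$
Each positive $p_{ij}$ contributes at least $w_{\min}p_{\min}$ to $W$, so $n,m\le\Gamma$.

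**Definition 1** (Probabilistic $k$-Median). A *center set* is a set $C\subset\mathbb R^d$ with $1\le|C|\le k$. Its cost, under the best assignment of nodes to centers, is
$$\operatorname{cost}(V,C):=\sum_{i=1}^n w(v_i)\min_{c\in C}\sum_{j=1}^m p_{ij}\,\mathrm D(x_j,c).$$

**Definition 2** (Coreset). An instance $U$ is a *$(k,\varepsilon)$-approximation* of $V$ if every center set $C$ satisfies
$$|\operatorname{cost}(U,C)-\operatorname{cost}(V,C)|\le\varepsilon\operatorname{cost}(V,C).$$
It is a *$(k,\varepsilon)$-coreset* if, moreover, it consists of nodes of $V$ with new positive weights and new distributions over $\mathcal X$.

**Observation 3.** *A disjoint union of $(k,\varepsilon)$-approximations is a $(k,\varepsilon)$-approximation of the disjoint union. Successive approximations with errors $\varepsilon_1,\varepsilon_2,\dots$ of sum at most $\varepsilon/2$ compose to a $(k,\varepsilon)$-approximation.*

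Indeed, costs are additive, $\prod(1-\varepsilon_t)\ge1-\varepsilon/2$, and $\prod(1+\varepsilon_t)\le e^{\varepsilon/2}\le1+\varepsilon$.

**Lemma 4** (Hoeffding [10]). *Let $Z$ be a sum of finitely many independent random variables that range over intervals of lengths $\Delta_1,\Delta_2,\dots$. If $B,t>0$ and $\sum_e\Delta_e^2\le B$, then*
$$\Pr[\,|Z-\mathbf EZ|\ge t\,]\le2\exp(-2t^2/B).$$

We count time and space as in [14, Theorem 25], treating points of $\mathcal X$ as atomic objects. A distance between two points, an arithmetic operation on reals, and a biased coin flip each take one step. Space in bits refers to the stored weights and probabilities. Handling coordinates explicitly multiplies the time and the number of stored words by $O(d)$. We also count $\lfloor\log x\rfloor$ as one step. Computing it by binary search instead costs a factor $O(\log\log\Gamma)$, which the bounds of [14] for the Euclidean problem allow.

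## 3 Coreset for Euclidean k-Median

### 3.1 Coreset Construction

**Nodes as Step Functions.** Consider the functions $u:[0,1)\to\mathbb R^d$ that consist of finitely many constant steps on intervals $[a,b)$. They form a metric space under
$$\mathrm D(u,v):=\int_0^1\mathrm D(u(t),v(t))\,dt.$$
We identify the points of $\mathbb R^d$ with the constant functions, which preserves their distances.

A *weighted set* $S$ is a finite family of such functions, with repetitions allowed and with positive weights $\omega(u)$. We write $\omega(S)$ for its total weight and $\omega_{\min}(S)$ for its least weight. Its *spread* is $\Lambda(S):=\omega(S)/\omega_{\min}(S)$, so $|S|\le\Lambda(S)$. We set
$$\mathrm D(u,C):=\min_{c\in C}\mathrm D(u,c),\qquad \operatorname{cost}(S,C):=\sum_{u\in S}\omega(u)\,\mathrm D(u,C),$$
and use the term $(k,\varepsilon)$-approximation for weighted sets as well.

To represent a node $v_i$, cut $[0,1)$ into intervals of lengths $p_{ij}/p_i$, in any order, and let the function equal $x_j$ on the interval for $j$. Give it the weight $\omega(v_i):=w(v_i)p_i$. For every $c\in\mathbb R^d$,
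$$\omega(v_i)\,\mathrm D(v_i,c)=w(v_i)\sum_j p_{ij}\,\mathrm D(x_j,c),\tag{1}$$
so the two notions of cost agree.

**One Round.** A *round* turns a weighted set $S$ into a reweighted subset $S'$ as follows.

(a) Divide $S$ into classes according to the value of $\lfloor\log(\omega(u)/\omega_{\min}(S))\rfloor$. Cut each class arbitrarily into *groups* of exactly $6k$ elements, leaving fewer than $6k$ over.

(b) In each group, repeatedly take any unpaired element and pair it with the nearest other unpaired element of the group. *Select* the $k$ shortest of the resulting $3k$ pairs.

(c) The *price* of a pair $e=\{u,v\}$ is $\Delta_e:=(\omega(u)+\omega(v))\,\mathrm D(u,v)$. Let $q$ be the number of selected pairs in all groups, and let $T$ be their total price. Independently *contract* each selected pair of price at most $2T/q$: keep $u$ with probability $\omega(u)/(\omega(u)+\omega(v))$ and otherwise keep $v$, give the survivor the weight $\omega(u)+\omega(v)$, and delete the other element.

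All other elements stay unchanged. A round preserves the total weight and does not decrease the least weight, so it does not increase the spread. Only the choice of survivors is random.

**Iterating.** The procedure $\mathrm{Reduce}(S,k,\varepsilon,\delta)$ first fixes
$$\Lambda:=\Lambda(S),\qquad H:=48kd\log(2\Lambda/\delta),\qquad N:=(2400/\varepsilon)^2H.$$
It then performs rounds as long as more than $N$ elements remain. We have not optimized the constants.

**The Coreset.** We use this procedure in two steps.

*Step (i).* For each node $v_i$, apply $\mathrm{Reduce}(\,\cdot\,,1,\varepsilon/4,\delta/(2n))$ to the points $x_j$ with $p_{ij}>0$, weighted by $p_{ij}$. The output weights still sum to $p_i$. They form the new distribution of $v_i$.

*Step (ii).* Represent the nodes, with their new distributions, as step functions, and apply $\mathrm{Reduce}(\,\cdot\,,k,\varepsilon/4,\delta/2)$. The surviving nodes form $U$. A survivor $v_i$ with final weight $\omega(v_i)$ receives the node weight $\omega(v_i)/p_i$.

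### 3.2 Correctness

In Lemmas 5–7 we fix one round of $\mathrm{Reduce}$ and condition on its input $S$. Thus $s:=|S|$ satisfies $N<s\le\Lambda(S)\le\Lambda$. We write
$$\operatorname{err}(C):=\operatorname{cost}(S',C)-\operatorname{cost}(S,C).$$

**Lemma 5.** *We have $q\ge s/12$, and the round deletes at least $s/24$ elements. For every center set $C$,*
$$T\le8\operatorname{cost}(S,C).$$

*Proof.* There are at most $\log(2\Lambda)$ classes, so at most $6k\log(2\Lambda)\le s/2$ elements lie in no group. Each group of $6k$ elements supplies $k$ selected pairs, hence $q\ge s/12$. At least half of these pairs have at most twice the average price and are contracted.

Now fix $C$ and a group $G$. The weights in $G$ lie in some interval $[b,2b)$. Put $F:=\sum_{u\in G}\mathrm D(u,C)$, and call $u\in G$ *near* if $\mathrm D(u,C)\le F/k$. Assign each near element to a nearest center.

Consider the moment in (b) when an element $u$ chooses its partner. If $u$ is near and another unpaired near element has the same center, then the pair has length at most $2F/k$ by the triangle inequality. Otherwise, either $u$ is not near, which happens at most $k$ times, or $u$ is the last unpaired near element of its center, which happens at most once per center.

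So at least $k$ of the $3k$ pairs have length at most $2F/k$. The selected pairs of $G$ therefore have total price at most
$$k\cdot4b\cdot\frac{2F}k=8bF\le8\operatorname{cost}(G,C).$$
Summing over the groups proves the claim. □

**Lemma 6.** *Every center set $C$ satisfies $|\operatorname{err}(C)|\le T$ in every outcome. For fixed $C$ and $\eta>0$,*
$$\Pr[\,|\operatorname{err}(C)|>\eta T\,]\le2\exp(-\eta^2s/12).$$

*Proof.* A contracted pair $e=\{u,v\}$ contributes either $(\omega(u)+\omega(v))\mathrm D(u,C)$ or $(\omega(u)+\omega(v))\mathrm D(v,C)$ to $\operatorname{cost}(S',C)$. By the triangle inequality, these values differ by at most $\Delta_e$. The expected contribution is $\omega(u)\mathrm D(u,C)+\omega(v)\mathrm D(v,C)$, which is the contribution of the pair to $\operatorname{cost}(S,C)$.

Hence $\operatorname{err}(C)$ is a sum of independent variables of mean zero that range over intervals of lengths at most $\Delta_e$. This gives $|\operatorname{err}(C)|\le T$ and settles the case $T=0$. Over the contracted pairs,
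$$\sum_e\Delta_e^2\le\frac{2T}q\cdot T\le\frac{24T^2}s,$$
so Lemma 4 gives the tail bound when $T>0$. □

**Lemma 7.** *Let $\eta:=\sqrt{H/s}$. With probability at least $1-\delta/\Lambda$, the set $S'$ is a $(k,24\eta)$-approximation of $S$.*

*Proof.* By Lemma 6 we may assume $T>0$. Put
$$R:=\frac{T}{\eta\,\omega_{\min}(S)},\qquad r:=\frac{\eta T}{\omega(S)},\qquad\text{so that}\qquad\frac Rr=\frac{\Lambda(S)\,s}{H}\le\Lambda^2.$$
For $u\in S$, the set $K_u:=\{c\in\mathbb R^d:\mathrm D(u,c)\le R\}$ has diameter at most $2R$. Choose a maximal subset of $K_u$ whose points have pairwise distances greater than $r$. The balls of radius $r/2$ around these points are disjoint and lie in one ball of radius $2R+r/2$. Comparing volumes shows that there are at most $(1+4R/r)^d\le(5\Lambda^2)^d$ such points.

Let $Q$ be the union of these subsets over $u\in S$. Every point of every $K_u$ is within distance $r$ of $Q$, and $|Q|\le\Lambda(5\Lambda^2)^d\le(2\Lambda)^{3d}$. By Lemma 6 and a union bound,
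$$|\operatorname{err}(C')|\le\eta T\quad\text{for all center sets }C'\subseteq Q,\tag{2}$$
except with probability at most
$$2(2\Lambda)^{3kd}e^{-H/12}\le2(2\Lambda)^{3kd}\Big(\frac{\delta}{2\Lambda}\Big)^{4kd}\le\frac\delta\Lambda.$$

Assume (2), and let $C$ be any center set. If $\operatorname{cost}(S,C)\ge T/\eta$, then $|\operatorname{err}(C)|\le T\le\eta\operatorname{cost}(S,C)$ by Lemma 6.

Otherwise, $\mathrm D(u,C)\le R$ for every $u\in S$. Remove the centers that are nearest to no element of $S$. This changes neither cost, because $S'\subseteq S$. Each remaining center lies in some $K_u$, so we can move it by at most $r$ to a point of $Q$. Call the resulting set $C'$. Every $\mathrm D(u,C)$ changes by at most $r$. Since $\omega(S')=\omega(S)$, each of the two costs changes by at most $\omega(S)r=\eta T$. By (2) and Lemma 5,
$$|\operatorname{err}(C)|\le|\operatorname{err}(C')|+2\eta T\le3\eta T\le24\eta\operatorname{cost}(S,C).\qquad\square$$

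**Lemma 8.** *$\mathrm{Reduce}(S,k,\varepsilon,\delta)$ returns a reweighted subset of $S$ with the same total weight and $O(\varepsilon^{-2}kd\log(2\Lambda(S)/\delta))$ elements. With probability at least $1-\delta$, it is a $(k,\varepsilon)$-approximation of $S$.*

*Proof.* The size and the total weight are given by the construction. There are at most $|S|\le\Lambda$ rounds, so with probability at least $1-\delta$ the conclusion of Lemma 7 holds in all of them. Number the rounds backwards as $t=0,1,\dots$. By Lemma 5, round $t$ starts with more than $(24/23)^tN$ elements. Since $\sqrt{23/24}\le47/48$, the errors sum to at most
$$24\sqrt{H/N}\,\sum_{t\ge0}\Big(\frac{47}{48}\Big)^t=\frac{1152}{2400}\,\varepsilon\le\frac\varepsilon2.$$
Observation 3 completes the proof. □

### 3.3 Running Time

We store a weighted set as a linked list together with its size, total weight and least weight. Forming a disjoint union then takes constant time, as does deciding whether a round is needed.

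**Lemma 9.** *If all elements of $S$ have at most $\ell$ steps, then $\mathrm{Reduce}$ takes constant time plus $O(k\ell)$ time per deleted element. It uses $O(|S|)$ additional words.*

*Proof.* A distance is computed in time $O(\ell)$ by one simultaneous sweep over the steps of the two functions. A group needs $O(k^2)$ distance computations and comparisons, and $O(k)$ words. The rest of a round is linear in $s$. A round thus takes $O(sk\ell)$ time and $O(s)$ words, and it deletes at least $s/24$ elements. □

**Theorem 10.** *Given a weighted node set $V$ over $\mathcal X\subset\mathbb R^d$, an integer $k\ge1$ and $0<\varepsilon,\delta\le1$, one can compute in time $O(knm)$ a weighted subset $U\subseteq V$ with new distributions that is a $(k,\varepsilon)$-coreset of $V$ with probability at least $1-\delta$. It has*
$$O(\varepsilon^{-2}kd\lambda)\ \text{ nodes, each supported on }\ O(\varepsilon^{-2}d\lambda)\ \text{ points of }\mathcal X,$$
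*and it occupies $O(\varepsilon^{-4}kd^2\lambda^3)$ bits.*

*Proof.* The set for $v_i$ in Step (i) has spread at most $p_i/p_{\min}\le\Gamma$. The set in Step (ii) has total weight $W$ and least weight at least $w_{\min}p_{\min}$, so its spread is also at most $\Gamma$. As $n\le\Gamma$, Lemma 8 gives both size bounds. It also shows that all $n+1$ calls succeed with probability at least $1-\delta$.

Suppose they do. Step (i) preserves $\sum_jp_{ij}\mathrm D(x_j,c)$ up to a factor $1\pm\varepsilon/4$, for every $i$ and every $c\in\mathbb R^d$. Taking the minimum over $c\in C$ and the weighted sum over $i$ shows that it produces a $(k,\varepsilon/4)$-approximation of $V$. By (1), Step (ii) produces a $(k,\varepsilon/4)$-approximation of that instance. Hence $U$ is a $(k,\varepsilon)$-coreset by Observation 3. By Lemma 9, the two steps take time $O(nm)$ and $O(knm)$.

For the bound in bits, round each $p_{ij}$ and $w(v_i)$ down to $\lceil\log(1/\varepsilon)\rceil+5$ significant binary digits as it is read, and run the construction with $\varepsilon/4$ in place of $\varepsilon$. The rounding changes every cost by a fraction of at most $\varepsilon/8$, which Observation 3 absorbs. It increases $\Gamma$ by at most a constant factor.

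The probabilities are now multiples of one power of two of order $\varepsilon p_{\min}$, and the weights $\omega(v_i)$ are multiples of one of order $\varepsilon^2w_{\min}p_{\min}$. Contractions only add such numbers. Each stored number is therefore an integer of size $O(\Gamma/\varepsilon^2)$ times the respective unit. It fits into a floating-point number of $O(\lambda)$ bits, with the exponent taken relative to the first number of its kind. The final node weight is stored as the fraction $\omega(v_i)/p_i$. The coreset contains $O(\varepsilon^{-4}kd^2\lambda^2)$ such numbers. □

The next section bounds the working space as well, at no asymptotic cost in size or time.

## 4 The Streaming Algorithm

The nodes now arrive one after another. Each is given by its weight and a consecutive list of point–probability pairs in arbitrary order. As in [14], the numbers $n$ and $m$ are known. If only upper bounds on them are known, the results below hold with $\lambda+\log(nm)$ in place of $\lambda$. The value of $\Gamma$ need not be known.

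**Lemma 11.** *Let a weighted set $S$ arrive as a stream of at most $z$ elements with at most $\ell$ steps each, where $z$ is known. An output with the guarantees of Lemma 8 can be computed in one pass while storing*
$$M=O\big(\varepsilon^{-2}kd\,\log^3(2z)\,\log(2z\Lambda(S)/\delta)\big)$$
*elements. The total time is $O(k\ell|S|)$. Each update, and the final output, takes time $O(k\ell M)$.*

*Proof.* We use merge-and-reduce [1, 9]. Let $h:=\lfloor\log z\rfloor+1$. An arriving element forms a summary of level 0. Whenever two summaries have the same level, apply $\mathrm{Reduce}(\,\cdot\,,k,\varepsilon/(4h),\delta/(2z))$ to their union, and replace them by the result, one level higher. At the end, apply $\mathrm{Reduce}(\,\cdot\,,k,\varepsilon/4,\delta/2)$ to the union of all summaries.

There are fewer than $|S|\le z$ merges, so all calls succeed with probability at least $1-\delta$. A summary of level $t$ stands for $2^t$ input elements, so $t<h$. The errors of all levels and of the final call thus sum to at most $\varepsilon/2$, and Observation 3 applies.

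Every set passed to $\mathrm{Reduce}$ has total weight at most $\omega(S)$ and least weight at least $\omega_{\min}(S)$. Its spread is therefore at most $\Lambda(S)$. Lemma 8 now gives the output size. It also gives the bound $M$, since at most $h+1$ summaries exist at once. Finally, the whole run deletes at most $|S|$ elements, and one update or the final call deletes at most $M$. Lemma 9 gives the time bounds. □

**Theorem 12.** *A coreset with all the guarantees of Theorem 10, including the total time $O(knm)$, can be computed in one pass. The algorithm stores $O(\varepsilon^{-4}kd^2\lambda^5)$ words, and its weights and probabilities occupy $O(\varepsilon^{-4}kd^2\lambda^6)$ bits. The worst-case update time per node is $O(\varepsilon^{-2}k^2dm\lambda^4)$.*

*Proof.* Use Lemma 11 in place of $\mathrm{Reduce}$, with $z=m$ in Step (i) and $z=n$ in Step (ii). Each node is passed to Step (ii) as soon as its list ends. Correctness, output size, total time and the length of the stored numbers follow as in Theorem 10.

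Since $n,m\le\Gamma$, Step (i) stores $O(\varepsilon^{-2}d\lambda^4)$ points, and it takes time $O(m)$ per node. Step (ii) stores $M=O(\varepsilon^{-2}kd\lambda^4)$ nodes with $O(\varepsilon^{-2}d\lambda)$ points each, and an update takes time $O(kmM)$. □

## 5 Application to Metric k-Median

Let $\mathcal X$ now lie in an arbitrary metric space, and restrict center sets to a given set of $\kappa$ possible centers. Put $\lambda':=\lambda+\log\kappa$.

**Corollary 13.** *In this setting, Theorems 10 and 12 hold with $d$ replaced by $1$ and $\lambda$ by $\lambda'$. The total time is also bounded by $O(nm+\varepsilon^{-2}kn\lambda')$.*

*Proof.* The geometry of $\mathbb R^d$ was used only to build $Q$ in Lemma 7. Set $H:=48k\log(2\kappa\Lambda/\delta)$ and take the union bound directly over all center sets, of which there are at most $\kappa^k$. By Lemmas 5 and 6, all of them satisfy $|\operatorname{err}(C)|\le8\eta\operatorname{cost}(S,C)$, except with probability $2\kappa^ke^{-H/12}\le\delta/\Lambda$. This proves Lemma 7, and the remaining arguments are unchanged. The additional time bound follows from Lemma 9, because the nodes entering Step (ii) have $O(\varepsilon^{-2}\lambda')$ steps. □

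Since $\Gamma\le n/p_{\min}$ for unit weights, this implies both the weighted and the unweighted bounds of [14, Theorem 7].
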